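\documentclass[a4paper,10pt]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Edet}{\mathcal{E}_{\mathrm{det}}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xhat}{\hat{x}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Robust output feedback for systems polynomial in the control\\ using random control templates}
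\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider smooth systems that are polynomial in the control, without feedthrough, in which every state equation carries an unknown bounded disturbance, measurable in time and Lipschitz in the state. Assume that the output and its Lie derivatives of order at most $k$ along the control vector fields embed the compact region of interest. We construct a random control template of arbitrarily small amplitude that recovers the state with mean error $O(\eps^{1/3^k})$ under measurement noise of size $\eps$, provided that disturbance and noise do not depend on its draws. For state-affine systems with bounded inputs and incomplete measurement, and for the least such $k$, this rate is optimal among all causal randomized strategies. In the same setting, the worst-case error of deterministic strategies is bounded away from zero even without noise. We deduce a robust separation principle. On compact sublevel sets, output feedback reproduces the Lyapunov estimate of a robust state feedback to any tolerance and with high probability, over exponentially long horizons under small noise and over the infinite horizon without noise.
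\end{abstract}

\section{Introduction}

For uniformly observable nonlinear systems, a stabilizing state feedback can be turned into a semi-globally stabilizing output feedback \cite{TP94,JG96}. When some inputs are singular, the controller also has to excite the system, as in \cite{Coron,ShimTeel}. The control templates of Andrieu, Brivadis, Gauthier, Sacchelli and Serres \cite{ABGSS} provide this excitation while staying close to the nominal feedback. Sacchelli, Brivadis, Serres and Ben Yaacov \cite{SBSB} made them explicit for polynomial state-affine systems, by letting the input visit a finite set of points in general position.

These results assume an exact model. A good state feedback, however, tolerates sizeable disturbances, and one would like the output feedback to tolerate the same ones. High-gain observers achieve this when the uncertainty enters at the end of a chain of integrators \cite{AK}. For linear systems, reconstructing the state despite unknown inputs requires at least as many outputs as independent disturbances \cite{BM,Hautus}; see \cite{Martinelli} for the nonlinear theory. If every state equation is disturbed and there are fewer outputs than states, there is a simple obstruction: a disturbance that matches the input can displace the unmeasured coordinates and leave the output unchanged.

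Here, we show that this obstruction disappears for generic systems when the template is drawn at random. We build on two earlier ideas. Combes, Jebai, Malrait, Martin and Rouchon \cite{CJMMR} observed that a fast periodic input along a vector field $g$ makes $L_gh$ available as a virtual output. Their averaging argument needs the rest of the dynamics to be slow compared with the injected signal. Goldenshluger and Polyak \cite{GP} and Granichin \cite{Granichin} used random test signals to estimate regression parameters under arbitrary noise independent of the test signal. A related use of randomness goes back to \cite{BBT}. We nest random injections on several time scales, and we use the points of \cite{SBSB} to demodulate them.

The paper has two main contributions, both for smooth systems that are polynomial in the control and have no feedthrough. The first concerns estimation. Call \emph{depth} the least $k$ such that the output and its Lie derivatives of order at most $k$ along the control vector fields embed a given compact set. The depth is finite for generic systems, even with one input and one output. If it equals $k\ge1$, an explicit random template recovers the state with mean error $O(\eps^{1/3^k})$ under measurement noise of size $\eps$. For state-affine systems with bounded inputs and incomplete measurement, we prove that the best worst-case error is of order
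\[
\eps^{1/3^k}\quad\text{for randomized strategies},\qquad\qquad 1\quad\text{for deterministic strategies},
\]
and that it is of order $1$ in both cases if the depth is infinite. The lower bounds have local versions for nonlinear systems. For state-affine systems whose disturbance is confined to a subspace, we also characterize when the error tends to zero with $\eps$.

The second contribution is a robust separation principle for systems of finite depth. Suppose that a state feedback satisfies a Lyapunov inequality for some class of bounded disturbances, Lipschitz in the state. On compact sublevel sets, a randomized output feedback then achieves the same decay estimate, up to any tolerance and with high probability. The disturbances need not be small, slow or matched, and observability at the target is not assumed. We know of no earlier separation principle for such disturbances, nor of an earlier determination of the optimal rate.

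These results have limits. The disturbance and the noise may be chosen with full knowledge of the controller, but not of its current draws. With noise, the closed-loop guarantee holds over a horizon that is finite, although exponentially long in a power of $1/\eps$. Without noise it holds for all times, at the price of a switching rate that grows without bound. Finally, the rate deteriorates quickly with the depth, which the lower bound shows to be unavoidable.

\smallskip
{\it Notation}.
The Euclidean norm is $|\cdot|$, and $L_g\zeta=\frac{\partial\zeta}{\partial x}g$ is the Lie derivative. Smooth means $C^\infty$. We set $\TT=\{1/2,1/4,1/8,\dots\}$. The letter $c$ stands for a positive constant that may change from line to line.

\section{Problem statement and preliminaries}

\subsection{Robust stabilization}

We study the disturbed system
\begin{equation}\label{syst}
\left\{
\begin{aligned}
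&\dot x=f(x,u)+d(t,x)\\
&y=h(x)+e(t)
\end{aligned}
\right.
\end{equation}
with $x\in\R^n$, $u\in\R^p$ and $y\in\R^m$. The following assumption is in force throughout.

\begin{assumption}\label{ass:pol}
The map $h$ is smooth and, for some $r\ge1$ and some smooth vector fields $f_0$, $f_\alpha$,
\[
f(x,u)=f_0(x)+\sum_{\alpha\in\Xi}u^\alpha f_\alpha(x),\qquad \Xi=\{\alpha\in\N^p:1\le\alpha_1+\dots+\alpha_p\le r\}.
\]
\end{assumption}

The $f_\alpha$, $\alpha\in\Xi$, are the \emph{control vector fields}. We call the system \emph{state-affine} if $h(x)=Cx$ and $f(x,u)=A(u)x+b(u)$, and we then write $A(u)=A_0+\sum_{\alpha\in\Xi}u^\alpha A_\alpha$. This is the class of \cite{SBSB}, restricted to constant $C$ and polynomial $b$. It contains all bilinear systems.

Fix $D>0$, of any size. A disturbance $d$ is \emph{admissible} if it is measurable in $t$, bounded by $D$ and $D$-Lipschitz in $x$. Since we work with solutions that stay in a compact set, these bounds only matter on that set. The noise $e$ is any measurable function with $|e|\le\eps$. Neither $d$ nor $e$ is random: all probabilities refer to the draws of the controller.

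For the separation principle, we assume that a robust state feedback has been designed for some set $\mathcal P$ of admissible disturbances.

\begin{assumption}\label{ass:stab}
There exist a continuous feedback $\lambda:\R^n\to\R^p$, an open set $\mathcal D\subset\R^n$, a function $V\in C^1(\mathcal D,\R_+)$ with compact sublevel sets, and $R>0$, such that for each $d\in\mathcal P$ some measurable $\gamma_d:\R_+\to[0,R]$ satisfies
\begin{equation}\label{E:lyap}
\frac{\partial V}{\partial x}(x)\big(f(x,\lambda(x))+d(t,x)\big)\le -V(x)+\gamma_d(t)
\end{equation}
for all $t\ge0$ and all $x\in X_R=\{V\le R+1\}$.
\end{assumption}

The case $\gamma_d=0$ is the Lyapunov form of robust asymptotic stability \cite{TP00}, and the general case covers input-to-state stability. If $V(x(0))\le R$, the state feedback guarantees $V(x(t))\le\bar V(t)$, where
\[
\bar V(t)=\e^{-t}V(x(0))+\int_0^t\e^{s-t}\gamma_d(s)\dd s\le R .
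\]

\subsection{Observability without drift}

The drift $f_0$ is only known up to $d$, so we do not differentiate the output along it. For $k\in\N$, let $H_k$ be the map that collects $h$ and all the functions
\[
L_{f_{\alpha^{l-1}}}\cdots L_{f_{\alpha^0}}h,\qquad 1\le l\le k,\quad \alpha^0,\dots,\alpha^{l-1}\in\Xi .
\]

\begin{definition}
The \emph{depth} of \eqref{syst} on a compact set $X$ is the least $k$ such that $H_k$ is injective on $X$ and is an immersion at every point of $X$. It is infinite if there is no such $k$.
\end{definition}

For a generic pair $(g,h)$, the map $(h,L_gh,\dots,L_g^{2n}h)$ is an embedding on a given compact set \cite[Theorem~3]{Takens}. Finite depth is therefore generic, whereas uniform observability is not when $m\le p$ \cite{GK}.

For a state-affine system, the depth does not depend on $X$. It is the least $k$ such that the rows of the matrices $CA_{\alpha^0}\cdots A_{\alpha^{l-1}}$, $0\le l\le k$, span $\R^n$. Hence it is either infinite or at most $n-1$.

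\begin{remark}
A single-output bilinear system of finite depth with $n\ge2$ is never uniformly observable. Indeed, $\ker C$ is not invariant under all the $A_\alpha$, so $Cz=0$ and $CA_\alpha z\neq0$ for some $z$ and $\alpha$. Starting from this point, the feedback $u^\alpha=-CA_0z/CA_\alpha z$, with the other inputs set to zero, keeps the solution of $\dot z=A(u)z$ in $\ker C$ for a short time. In this class, the robustness obtained below is thus available only to systems that have singular inputs.
\end{remark}

\subsection{Estimation strategies}\label{SS:strat}

Fix a compact set $K\subset\R^n$ with nonempty interior and a closed ball $U\subset\R^p$ of positive radius. Let $\tau>0$ be such that all solutions with $x(0)\in K$, input in $U$ and admissible disturbance exist on $[0,\tau]$ and stay in some compact set $X$. Any small $\tau$ will do, and so will any $\tau$ in the state-affine case.

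A \emph{deterministic strategy} consists of a causal Borel map from outputs $y\in L^1([0,\tau],\R^m)$ to inputs $u\in L^1([0,\tau],U)$, and of a Borel map $y\mapsto\xhat\in\R^n$. We require the closed loop to be well posed: on each interval $[0,t]$ it has exactly one solution, which depends measurably on the data. A \emph{randomized strategy} is a measurable family of deterministic strategies indexed by a random seed. No restriction is put on memory, bandwidth or computation. The minimax error is
\begin{equation}\label{E:risk}
\Err(\eps)=\inf_{\text{randomized strategies}}\ \sup_{x(0)\in K,\ d\text{ admissible},\ |e|\le\eps}\EE\,|\xhat-x(\tau)| ,
\end{equation}
and $\Edet(\eps)$ is the same infimum over deterministic strategies. Both are bounded and nondecreasing in $\eps$.

\smallskip
\textit{Problem statement.}
Determine the behavior of $\Err(\eps)$ and $\Edet(\eps)$ as $\eps\to0$. Then, under Assumption~\ref{ass:stab}, design an output feedback that recovers the bound $V(x(t))\le\bar V(t)$ for every $d\in\mathcal P$.

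\section{Output feedback with random control templates}

\subsection{Random control templates}

A control template in the sense of \cite{ABGSS,SBSB} keeps the system observable when it is moved onto any value of the feedback. The random counterpart has to yield a state estimate in spite of the disturbance. We move it by translation instead of rotation, so that the excitation persists where the feedback vanishes.

\begin{definition}\label{def:template}
A \emph{random control template family of order $k$} on a compact set $X$ assigns two objects to each $T\in\TT$. The first is a random step function $v_T:[0,T)\to\R^p$, with $|v_T|\le1$, determined by finitely many draws from finite sets. The second is an estimate $\xhat$, with values in a bounded set independent of $T$, that is a Borel function of the draws, of two parameters $(\bar u,\mu)$ and of the output over $[0,T]$.

For all $\bar\lambda>0$ and $\mu\in(0,1]$, there must exist $c>0$ such that the input $u=\bar u+\mu v_T$ gives
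\begin{equation}\label{E:template}
\PP\Big(x([0,T])\subset X\ \text{ and }\ |\xhat-x(T)|\ge\rho\Big)\le c\exp\Big(-\frac{\rho^2}{cT^2}\Big)
\end{equation}
for all $T\in\TT$, $\rho\ge0$, $|\bar u|\le\bar\lambda$ and $x(0)\in X$, all admissible $d$, and all $e$ with $|e|\le T^{3^k}$.
\end{definition}

In Section~\ref{sec:construction} we construct such a family whenever the depth is at most $k$. This gives the first item of the next theorem. The other two are proved in Section~\ref{sec:lower}.

\begin{theorem}\label{th:rate}
In the setting of Section~\ref{SS:strat}, let $k\ge1$ and let $\Omega\subset K$ be open and nonempty.
\begin{enumerate}[(i)]
\item If the depth on $X$ is at most $k$, there exists $c>0$ such that $\Err(\eps)\le c\,\eps^{1/3^k}$ for all $\eps\in[0,1]$.
\item If $H_{k-1}$ is an immersion at no point of $\Omega$ and $\tau$ is small enough, there exists $c>0$ such that $\Err(\eps)\ge\eps^{1/3^k}/c$ for all $\eps\in[0,1]$. Moreover, $\Edet(0)>0$.
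\item If no $H_j$, $j\in\N$, is an immersion at any point of $\Omega$ and $\tau$ is small enough, then $\Err(0)>0$.
\end{enumerate}
For state-affine systems, (ii) and (iii) hold for every $\tau$, and with disturbances that depend on time only.
\end{theorem}

For state-affine systems the bounds match, which settles the estimation problem.

\begin{corollary}
Consider a state-affine system with $\rank C<n$, of depth $k\in\{1,\dots,n-1,\infty\}$. There exists $c>0$ such that, for all $\eps\in(0,1]$ and with the convention $1/3^\infty=0$,
\[
\eps^{1/3^k}/c\le\Err(\eps)\le c\,\eps^{1/3^k},\qquad\qquad 1/c\le\Edet(\eps)\le c .
\]
\end{corollary}

When only some directions are disturbed, part of the drift becomes usable again. Given a matrix $M$ with $n$ rows, let $\Err_M$ be defined as in \eqref{E:risk}, with disturbances $d=Mw(t)$, $|w|\le1$. The following criterion, proved in Section~\ref{SS:structured}, reduces to that of Basile and Marro \cite{BM} for linear systems.

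\begin{theorem}\label{th:structured}
For a state-affine system, $\Err_M(\eps)\to0$ as $\eps\to0$ if and only if $\{0\}$ is the only subspace $\VV$ such that
\begin{equation}\label{E:subspace}
\VV\subset\ker C,\qquad A_0\VV\subset\VV+\im M,\qquad A_\alpha\VV\subset\VV\quad\text{for all }\alpha\in\Xi .
\end{equation}
If there is another such subspace, then $\Err_M(0)>0$.
\end{theorem}

\subsection{Output feedback design}

Take a random control template family on $X_R$. Choose periods $T_i\in\TT$ with $\sum_iT_i=\infty$ and amplitudes $\mu_i\in(0,1]$. Set $t_0=0$, $t_{i+1}=t_i+T_i$ and $\xhat_0=0$, and apply
\begin{equation}\label{E:closed-loop}
u(t)=\lambda(\xhat_i)+\mu_i\,v_{T_i}(t-t_i),\qquad t\in[t_i,t_{i+1}).
\end{equation}
The template is drawn afresh in each period, and $\xhat_{i+1}$ is the estimate that it returns at time $t_{i+1}$. The separation principle, proved in Section~\ref{sec:separation}, reads as follows.

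\begin{theorem}\label{th:main}
Suppose that Assumption~\ref{ass:stab} holds and that the depth on $X_R$ is at most $k$, with $1\le k<\infty$. Use a template family of order $k$ in \eqref{E:closed-loop}, and let $\eta\in(0,1)$.
\begin{enumerate}[(i)]
\item There exist $\mu\in(0,\eta/2]$ and $\eps^*,c>0$ with the following property. For $\eps\in(0,\eps^*]$, let $\mu_i=\mu$ and let $T_i$ be the least $T\in\TT$ such that $T^{3^k}\ge\eps$. If $V(x(0))\le R$, $d\in\mathcal P$, $|e|\le\eps$ and $\tau>0$, then with probability at least $1-\tau\exp(-\eps^{-2/3^k}/c)$,
\[
V(x(t))\le\bar V(t)+\eta\quad\text{for }0\le t\le\tau,\qquad |u(t)-\lambda(x(t))|\le\eta\quad\text{for }\eta\le t\le\tau .
\]
\item There exist periods $T_i$ and amplitudes $\mu_i\le\eta/2$ with the following property. If $V(x(0))\le R$, $d\in\mathcal P$ and $e=0$, then with probability at least $1-\eta$,
\[
V(x(t))\le\bar V(t)+\eta\,\e^{-t}\quad\text{for all }t\ge0,\qquad |u(t)-\lambda(x(t))|\le\eta\,\e^{-t}\quad\text{for all }t\ge\eta .
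\]
\end{enumerate}
\end{theorem}

\begin{remark}
The proof treats each period conditionally on the past. The theorem therefore remains true if the restriction of $(d,e)$ to each period is chosen with knowledge of all the draws of earlier periods.
\end{remark}

\section{Construction of random control template families}\label{sec:construction}

\subsection{SISO case of depth one}

We first explain the exponent informally. Let $\dot x=(A_0+uA_1)x+d$ and $y=Cx$, and let $u$ take independent values $\pm1$ on consecutive blocks of length $\delta$. On the block that starts at $s$,
\[
u\,\frac{y(s+\delta)-y(s)}{\delta}\approx CA_1x(s)+u\cdot\frac1\delta\int_s^{s+\delta}C\big(A_0x(s)+d(t,x(s))\big)\dd t .
\]
The last term is bounded and centered, whatever $d$ is. Averaging over a window of length $T$ reduces it to order $\sqrt{\delta/T}$, while the state moves by $O(T)$. The two errors balance when $\delta=T^3$, and a noise of size $\delta$ is tolerated. Thus $CA_1x$ is obtained with error $\eps^{1/3}$. Each further Lie derivative will take one more time scale and one more cube root.

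\subsection{Weights from points in general position}

Let $v_1,\dots,v_N$ be points of the unit ball of $\R^p$ in $(r,p)$-general position, meaning that no nonzero polynomial of degree at most $r$ vanishes at all of them. Evaluation at these points then has a left inverse: there are polynomials $g_i$ such that $P=\sum_iP(v_i)g_i$ whenever $\deg P\le r$. Up to scaling, explicit points $v_i$ and polynomials $g_i$, with $N=\binom{p+r}{p}$, are given in \cite[Section~4.2]{SBSB}.

For $\alpha\in\Xi$, let $a_\alpha(i)$ be $N$ times the coefficient of $u^\alpha$ in $g_i((u-\bar u)/\mu)$. For fixed $\mu$, these weights are bounded uniformly in $|\bar u|\le\bar\lambda$. Comparing the coefficients of $u^\alpha$ in the identity $P(u)=\sum_iP(\bar u+\mu v_i)\,g_i((u-\bar u)/\mu)$, for $P=1$ and for $P=f(x,\cdot)$, gives
\begin{equation}\label{E:weights}
\frac1N\sum_{i=1}^Na_\alpha(i)=0,\qquad\frac1N\sum_{i=1}^Na_\alpha(i)f(x,\bar u+\mu v_i)=f_\alpha(x).
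\end{equation}

\subsection{Template families of arbitrary order}

Let $k\ge1$ and $T\in\TT$. For $0\le j\le k$, set
\[
\delta_j=T^{3^{k-j}},\qquad\Delta_j=\delta_j\delta_{j+1}\cdots\delta_k .
\]
Thus $\delta_k=T$, and each ratio $\delta_{j+1}/\delta_j$ is an even integer. Since $1+3+\dots+3^{k-j-1}=(3^{k-j}-1)/2$,
\begin{equation}\label{E:scales}
\delta_j=T\Delta_{j+1}^2,\qquad 0\le j<k .
\end{equation}
A \emph{$j$-block} is an interval $[i\delta_j,(i+1)\delta_j)\subset[0,T)$ with $i\in\N$.

For each $j<k$ and each $j$-block, draw a symbol uniformly in $\{1,\dots,N\}$. For each $0$-block, also draw a selector uniformly in $\{0,\dots,k-1\}$. All draws are independent. Let $I_j(t)$ be the symbol of the $j$-block containing $t$, and let $J(t)$ be the selector of the $0$-block containing $t$. The template plays the current symbol of the selected scale:
\begin{equation}\label{E:v}
v_T(t)=v_{I_{J(t)}(t)} .
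\end{equation}

The estimator integrates the output against random kernels, in the manner of modulating functions \cite{Shinbrot}. Let $\Lambda_j$ be the tent function that vanishes at the ends of each $j$-block and equals $2$ at its midpoint. It has mean $1$ on each block, and $|\dot\Lambda_j|=4/\delta_j$. Given $0\le l\le k$ and $\alpha^0,\dots,\alpha^{l-1}\in\Xi$, define
\begin{equation}\label{E:kernel}
\psi_l=\frac1T,\qquad\psi_j=-k\,a_{\alpha^j}(I_j)\,\dot\Lambda_j\,\psi_{j+1}\quad\text{for }j=l-1,\dots,0 .
\end{equation}
The corresponding entry of $H_k(x(T))$ is estimated by $\int_0^T\psi_0\,y\dd t$. Let $\hat H$ collect these integrals. Note that $\hat H$ is computed without any knowledge of $f_0$.

\begin{theorem}\label{th:construction}
Let $X$ be compact, $\bar\lambda>0$ and $\mu\in(0,1]$. There exists $c>0$ such that, for all $T,\rho,\bar u,x(0),d,e$ as in Definition~\ref{def:template},
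\begin{equation}\label{E:conc}
\PP\Big(x([0,T])\subset X\ \text{ and }\ |\hat H-H_k(x(T))|\ge\rho\Big)\le c\exp\Big(-\frac{\rho^2}{cT^2}\Big).
\end{equation}
If the depth on $X$ is at most $k$, there is a bounded Lipschitz map $\Gamma$ such that \eqref{E:v} and $\xhat=\Gamma(\hat H)$ form a random control template family of order $k$ on $X$.
\end{theorem}

\begin{proof}
Multiply $f_0$, the $f_\alpha$ and $h$ by a smooth compactly supported function equal to $1$ near $X$. This does not change the event in \eqref{E:conc}. All the functions of $x$ below are then bounded and Lipschitz, and $|\dot x|\le c$.

Fix $\alpha^0,\dots,\alpha^{l-1}$, and set $\zeta_0=h$ and $\zeta_{j+1}=L_{f_{\alpha^j}}\zeta_j$. The error on the corresponding entry is
\begin{equation}\label{E:telescope}
\int_0^T\psi_0\,e\dd t
+\sum_{j=0}^{l-1}\int_0^T\big(\psi_j\zeta_j(x)-\psi_{j+1}\zeta_{j+1}(x)\big)\dd t
+\frac1T\int_0^T\big(\zeta_l(x(t))-\zeta_l(x(T))\big)\dd t .
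\end{equation}
The last term is bounded by $cT$.

Fix $j<l$. The kernel $\psi_{j+1}$ depends only on the symbols of scales larger than $j$, and it takes a constant value $\psi_B$ on each $j$-block $B=[s,s+\delta_j)$. By \eqref{E:kernel} and \eqref{E:scales},
\begin{equation}\label{E:psi}
|\psi_B|\le c/\Delta_{j+1}=c\sqrt{T/\delta_j}.
\end{equation}
Write $a_B=a_{\alpha^j}(I_j(s))$. Since $\Lambda_j$ vanishes at the ends of $B$, integration by parts gives
\[
\int_B\psi_j\zeta_j(x)\dd t=k\,a_B\psi_B\int_B\Lambda_j\frac{\partial\zeta_j}{\partial x}(x)\big(f(x,u)+d(t,x)\big)\dd t .
\]
On $B$ we have $|x(t)-x(s)|\le c\delta_j$. Hence $\int_B(\psi_j\zeta_j(x)-\psi_{j+1}\zeta_{j+1}(x))\dd t$ differs by at most $c|\psi_B|\delta_j^2$ from
\[
Y_B=\psi_B\left[k\,a_B\int_B\Lambda_j(t)\frac{\partial\zeta_j}{\partial x}(x(s))\big(f(x(s),u(t))+d(t,x(s))\big)\dd t-\delta_j\zeta_{j+1}(x(s))\right].
\]
By \eqref{E:psi}, these differences add up to at most $cT\sqrt{T\delta_j}\le cT$ over the $T/\delta_j$ blocks.

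Let $\mathcal F_s$ be generated by all the symbols of scales larger than $j$, and by all the other draws attached to blocks contained in $[0,s)$. Then $x(s)$ and $\psi_B$ are $\mathcal F_s$-measurable, and $Y_B$ is $\mathcal F_{s+\delta_j}$-measurable. Let $t\in B$, and condition on $\mathcal F_s$ and $J(t)$. If $J(t)\neq j$, then $u(t)$ is independent of $I_j(s)$. If $J(t)=j$, which has probability $1/k$, then $u(t)=\bar u+\mu v_{I_j(s)}$. So \eqref{E:weights} gives
\[
\EE\Big[k\,a_B\big(f(x(s),u(t))+d(t,x(s))\big)\,\Big|\,\mathcal F_s\Big]=f_{\alpha^j}(x(s)).
\]
As $\int_B\Lambda_j=\delta_j$, it follows that $\EE[Y_B\,|\,\mathcal F_s]=0$. The $Y_B$ therefore form a sequence of $T/\delta_j$ martingale differences, each bounded by $c|\psi_B|\delta_j\le c\sqrt{T\delta_j}$. The squares of these bounds add up to $cT^2$.

It remains to treat the noise term. If $l=0$, it is bounded by $\delta_0\le T$. If $l\ge1$, its part over a $0$-block $B$ is $-k\,a_B\psi_B\int_B\dot\Lambda_0\,e\dd t$. These parts are martingale differences by \eqref{E:weights}. Since $|e|\le\delta_0$, they are also bounded by $c|\psi_B|\delta_0\le c\sqrt{T\delta_0}$.

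The Azuma--Hoeffding inequality \cite{Azuma} states that a sum of scalar martingale differences bounded by constants $b_i$ has absolute value at least $\rho$ with probability at most $2\exp(-\rho^2/(2\sum b_i^2))$. Each component of \eqref{E:telescope} consists of at most $k+1$ such sums, with $\sum b_i^2\le cT^2$, and of a remainder bounded by $cT$. This proves \eqref{E:conc} when $\rho/T$ exceeds a constant. For the other values of $\rho$, it suffices to enlarge $c$.

Finally, if the depth is at most $k$, compactness gives $|x-x'|\le c|H_k(x)-H_k(x')|$ on $X$. The inverse of $H_k|_X$ then extends to a bounded Lipschitz map $\Gamma$, and \eqref{E:template} follows from \eqref{E:conc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}(i)]
Since $\Err$ is bounded and nondecreasing, it is enough to consider small $\eps>0$. Let $T$ be the least element of $\TT$ with $T^{3^k}\ge\eps$, so that $T<2\eps^{1/3^k}\le\tau$. Let $\bar u$ be the center of $U$, and let $\mu\le1$ not exceed its radius. Apply $\bar u$ until time $\tau-T$, and then the template. Integrating \eqref{E:template} in $\rho$ gives $\EE|\xhat-x(\tau)|\le cT$.
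\end{proof}

\section{Separation principle}\label{sec:separation}

We now prove Theorem~\ref{th:main}. After a deterministic estimate, we treat the two items in turn.

\smallskip
{\sc Step 0}: {\it Preliminaries.}
The estimates $\xhat_i$ lie in a fixed bounded set, so $|\lambda(\xhat_i)|\le\bar\lambda$ for some $\bar\lambda$. Hence there is $L\ge1$, independent of $(T_i,\mu_i)$, such that as long as $x\in X_R$,
\[
|\dot x|\le L,\qquad|u-\lambda(x)|\le L,\qquad\frac{\mathrm d}{\mathrm dt}V(x)\le-V(x)+\gamma_d+L|u-\lambda(x)|.
\]
The last inequality comes from \eqref{E:lyap}. We always take $T_0\le\eta/(4L^2)$, and we set $\eta'=\eta/(2L)$. Integrating, and separating the first period from the others, we obtain
\begin{equation}\label{E:gronwall}
V(x(t))\le\bar V(t)+\frac\eta2\e^{-t}+L\int_{\min(t,T_0)}^t\e^{s-t}|u(s)-\lambda(x(s))|\dd s
\end{equation}
as long as $x\in X_R$. The solution can leave $X_R$ only by reaching the level $V=R+1$.

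Say that the $i$-th period \emph{fails at precision $\rho$} if $x([0,t_{i+1}])\subset X_R$ and $|\xhat_{i+1}-x(t_{i+1})|\ge\rho$. Conditionally on the earlier draws, $x(t_i)$ and $\lambda(\xhat_i)$ are fixed. The probability of failure is thus bounded by the right-hand side of \eqref{E:template}.

\smallskip
{\sc Step 1}: {\it Noisy measurements.}
Let $\mu=\eta'/2$. Choose $\rho>0$ such that $|\lambda(x')-\lambda(x)|\le\eta'/2$ whenever $x\in X_R$ and $|x'-x|\le2\rho$. The period satisfies $T<2\eps^{1/3^k}$. For $\eps^*$ small, we therefore have $T\le\eta/(4L^2)$ and $LT\le\rho$. At most $\tau/T$ periods end before or at time $\tau$. Reducing $\eps^*$ if necessary, the probability that one of them fails at precision $\rho$ is at most
\[
\frac{c\tau}{T}\exp\Big(-\frac{\rho^2}{cT^2}\Big)\le\tau\exp\Big(-\frac{\rho^2}{2cT^2}\Big)\le\tau\exp\Big(-\frac{\rho^2}{8c}\,\eps^{-2/3^k}\Big).
\]
Suppose that none fails. Let $t\le\tau$ lie in $[t_i,t_{i+1})$ with $i\ge1$. As long as the solution has stayed in $X_R$, we have $|\xhat_i-x(t)|\le\rho+LT\le2\rho$, hence $|u(t)-\lambda(x(t))|\le\eta'$. Then \eqref{E:gronwall} gives $V(x(t))\le\bar V(t)+\eta<R+1$. So the solution stays in $X_R$ up to time $\tau$, which proves (i).

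\smallskip
{\sc Step 2}: {\it Exact measurements.}
For $q\in\N$, set $\eta_q=\eta'\e^{-2(q+1)}$. Choose $\rho_q>0$ such that $|\lambda(x')-\lambda(x)|\le\eta_{q+1}/2$ whenever $x\in X_R$ and $|x'-x|\le2\rho_q$. On $[q,q+1)$, use the amplitude $\eta_q/2$ and a constant period $T^{(q)}\in\TT$. Let $c_q$ be the constant of \eqref{E:template} for this amplitude. Take the periods nonincreasing in $q$, with $T^{(0)}\le\eta/(4L^2)$, and so small that
\[
LT^{(q)}\le\rho_q,\qquad\frac{c_q}{T^{(q)}}\exp\Big(-\frac{\rho_q^2}{c_q(T^{(q)})^2}\Big)\le\frac{\eta}{2^{q+1}} .
\]
With probability at least $1-\eta$, for every $q$, no period in $[q,q+1)$ fails at precision $\rho_q$.

Assume that this event occurs. An estimate produced by a period in $[q,q+1)$ is used during the next period, which lies in $[q,q+2)$ and has length at most $T^{(q)}$. During that period, and as long as the solution has stayed in $X_R$, the estimate is within $2\rho_q$ of $x(t)$. Consequently,
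\[
|u(t)-\lambda(x(t))|\le\frac{\eta_{\lfloor t\rfloor}}2+\frac{\eta_{q+1}}2\le\eta_{\lfloor t\rfloor}\le\eta'\e^{-2t}.
\]
By \eqref{E:gronwall}, $V(x(t))\le\bar V(t)+\eta\,\e^{-t}<R+1$. The solution never leaves $X_R$, and (ii) follows.\qed

\section{Lower bounds}\label{sec:lower}

Following the usual Bayesian method \cite[Chapter~2]{Tsybakov}, we draw the disturbance and the noise at random, independently of the strategy. We then modify them so as to displace the state without changing the output. The modification has to depend on the input, which the actual disturbance cannot do. We show that its effect on the law of the data is nevertheless small.

\subsection{Predictable shifts}

Let $(\omega_i)_{i\in\mathcal I}$ be countably many independent random variables with density $\cos^2(\pi s/2)$ on $[-1,1]$, and let each index $i$ carry a time $t_i\in\R$. Set $\mathcal C=[-1,1]^{\mathcal I}$. A \emph{predictable shift} is a family of Borel functions $s_i:\mathcal C\to\R$ such that $s_i$ depends only on the $\omega_{i'}$ with $t_{i'}<t_i$. Its \emph{cost} is $\sum_i\sup|s_i|^2$. The next lemma adapts the product computation of Kakutani \cite{Kakutani}.

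\begin{lemma}\label{lem:shift}
If $s$ is a predictable shift of cost at most $1/10$, the laws of $\omega$ and $\omega'=\omega+s(\omega)$ are at total variation distance at most $1/2$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the square root of the density, extended by zero. Then $\varphi\in H^1(\R)$ and $\|\varphi'\|_{L^2}^2=\pi^2/4$. For every $b\in\R$, it follows that
\begin{equation}\label{E:affinity}
\int\varphi(s)\varphi(s+b)\dd s=1-\tfrac12\|\varphi(\cdot+b)-\varphi\|_{L^2}^2\ge1-\pi^2b^2/8 .
\end{equation}
Extend the $s_i$ to $\R^{\mathcal I}$ by truncating each argument to $[-1,1]$. Fix a finite set $\mathcal J\subset\mathcal I$ and freeze the variables outside $\mathcal J$. When $\mathcal J$ is ordered by time, the map $\Theta:(\omega_i)_{i\in\mathcal J}\mapsto(\omega_i')_{i\in\mathcal J}$ translates each variable by a function of the previous ones. It is therefore a bijection that preserves Lebesgue measure.

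With $\Phi=\prod_{i\in\mathcal J}\varphi(\omega_i)$, the two conditional laws have densities $\Phi^2$ and $(\Phi\circ\Theta^{-1})^2$. Integrating the variables from last to first and using \eqref{E:affinity}, we get $\int\Phi\cdot(\Phi\circ\Theta)\ge1-\pi^2/80$. By the Cauchy--Schwarz inequality, the total variation distance is at most
\[
\|\Phi-\Phi\circ\Theta^{-1}\|_{L^2}=\Big(2-2\int\Phi\cdot(\Phi\circ\Theta)\Big)^{1/2}\le\frac{\pi}{\sqrt{40}}<\frac12 .
\]
Averaging over the frozen variables gives the bound for all cylinder sets, and hence for all Borel sets.
\end{proof}

We use the lemma through the following two observations.

\smallskip
{\it From shifts to errors.}
Suppose that each $\omega\in\mathcal C$ labels admissible data $(x(0),d,e)$. Suppose also that each deterministic strategy admits a predictable shift of cost at most $1/10$ with the following property: whenever $\omega,\omega'\in\mathcal C$, the two closed loops have the same output, and their final states are at distance at least $2\rho$. Then the minimax error is at least $\rho/4$.

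Indeed, let $\mathcal A\subset\mathcal C$ be the set where the error is less than $\rho$. The events $\omega\in\mathcal A$ and $\omega'\in\mathcal A$ are disjoint, and their probabilities differ by at most $1/2$. So $\PP(\omega\in\mathcal A)\le3/4$, and the mean error over $\omega$ is at least $\rho/4$. Averaging over the seed extends this to randomized strategies, and the supremum over the data is at least the mean.

\smallskip
{\it Hiding a Lipschitz signal.}
A \emph{cell} is an interval $B_i=[t_i,t_i')$ with an amplitude $\beta_i>0$. A family of cells defines the random scalar signal $\sum_i\beta_i\omega_i\mathbf 1_{B_i}$. Let $T/\delta$ be an integer. The \emph{cascade} of scale $\delta$ and amplitude $\beta$ on $[0,T)$ consists, for every $l\in\N$, of the intervals of the regular partition of mesh $2^{-l}\delta$, with amplitude $2^{-l/4}\beta$. Its signal is bounded by $7\beta$.

Let $q$ be a signal such that $q(t)$ depends only on the $\omega_i$ with $t_i<t$. Assume that, for all $\omega$, it is $L_q$-Lipschitz in $t$ and bounded by $L_q\delta$. Let $q_l$ be the step function that holds, on each interval of mesh $2^{-l}\delta$, the value of $q$ at the left end, and let $q_{-1}=0$. Then $q=\sum_{l\ge0}(q_l-q_{l-1})$. On each cell of level $l$, the function $q_l-q_{l-1}$ is constant, is determined before the cell starts, and is bounded by $2^{-l}L_q\delta$. Adding $q$ to the signal of the cascade is therefore a predictable shift, of cost at most
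\begin{equation}\label{E:cascade}
\sum_{l\ge0}\frac{2^lT}{\delta}\Big(\frac{2^{-l}L_q\delta}{2^{-l/4}\beta}\Big)^2\le\frac{4\,T\delta L_q^2}{\beta^2}.
\end{equation}

\subsection{Proof of Theorem~\ref{th:rate}(ii) and (iii)}

{\sc Step 0}: {\it Normal form.}
Under the hypothesis of (ii), choose $x^*\in\Omega$ near which $H_0,\dots,H_{k-1}$ have constant rank. Such points form a dense open set. For $j=0,\dots,k-1$ in turn, select a group $\xi_j$ of components of $H_j$, possibly empty, such that the differentials of $\xi_0,\dots,\xi_j$ at $x^*$ form a basis of the span of those of $H_j$. Complete them into a chart $\xi=(\xi_0,\dots,\xi_k)$. The group $\xi_k$ is not empty, because $H_{k-1}$ is not an immersion.

On a small closed coordinate box around $x^*$, each $H_j$ with $j<k$ is a function of $\xi_0,\dots,\xi_j$. Moreover, $L_{f_\alpha}\xi_j$ consists of components of $H_{j+1}$. We take $x(0)=x^*$ and use the disturbances $d=(\partial\xi/\partial x)^{-1}w(t)$, cut off outside the box. They are admissible when $|w|$ is below some positive constant. In the chart, the system reads
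\begin{equation}\label{E:normal}
\dot\xi=F(\xi)+G(\xi,u)+w(t),\qquad y=h(\xi_0)+e(t),
\end{equation}
where, for $j<k$, the block $G_j$ depends only on $\xi_0,\dots,\xi_{j+1}$ and $u$.

Take $\tau$ so small that all admissible solutions from $x^*$ stay in the interior of the box. For a state-affine system, the chart is affine and global. In that case $d$ depends on time only, and for any $\tau$ we take a box whose interior contains $X$.

Outside the box, we extend $F$, $G_j$ and $h$ to smooth functions with compact support in the state variables on which they depend. Let $L$ be a Lipschitz constant of the $G_j$ with respect to $\sum_i|\xi_i|$, uniform in $u\in U$. Fix a unit vector $\nu$ in the $\xi_k$ directions, and a parameter $\kappa\in(0,1]$. The constants below do not depend on $\kappa$, $T$, $\eps$ or the strategy.

\smallskip
{\sc Step 1}: {\it Deterministic strategies.}
Let $(\xi,u)$ be the closed-loop solution for $w=0$ and $e=0$. The curve $\xi'(t)=\xi(t)+\kappa t\nu$ solves \eqref{E:normal} with the same input and with
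\[
w=\kappa\nu+F(\xi)-F(\xi')+G(\xi,u)-G(\xi',u).
\]
This disturbance is bounded by $c\kappa$, so it is admissible for small $\kappa$. As $\xi'$ has the same output as $\xi$, it is the closed-loop solution for this $w$, and it leads to the same estimate. Hence $\Edet(0)\ge\kappa\tau/c>0$.

\smallskip
{\sc Step 2}: {\it Random data.}
By monotonicity, we may assume that $\eps>0$ is small. Let $T$ be the largest element of $\TT$ with $T^{3^k}\le\eps$, and define $\delta_j$ and $\Delta_j$ as in Section~\ref{sec:construction}. Then $\delta_0\le\eps$ and $T>\eps^{1/3^k}/2$, and we may assume $T\le\tau$ and $10LT\le1$. Set $w=0$ and $e=0$ until time $\tau-T$, and take that time as the new origin. On $[0,T)$, build the data from the following cells, each with its own variable $\omega_i$:
\begin{enumerate}[(a)]
\item in each component of $w$, all the $j$-blocks for $0\le j\le k$, with amplitude $\beta$;
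\item in each component of $w$, a cascade of scale $T$ and amplitude $\beta$;
\item in each component of $e$, a cascade of scale $\delta_0$ and amplitude $\beta\eps$.
\end{enumerate}
The components of $w$ and $e$ are bounded by $(k+8)\beta$ and $7\beta\eps$, respectively. We fix $\beta>0$, independently of $\eps$, so that the disturbance is admissible and $|e|\le\eps$.

\smallskip
{\sc Step 3}: {\it A second trajectory.}
Fix a deterministic strategy, and let $(\xi,u)$ be the closed-loop solution for $\omega\in\mathcal C$. Define $z$ by
\[
\dot z=G(\xi+z,u)-G(\xi,u)+\sigma,\qquad z(0)=0 .
\]
Here $\sigma_k=\kappa\nu$ and, for $j<k$, $\sigma_j=-z_j(s)/\delta_j$ on each $j$-block $[s,s+\delta_j)$. Thus $z_k$ is pushed away from zero, while every other $z_j$ is corrected at its own time scale.

Set $S_j=\sum_{i\le j}\sup_{[0,T]}|z_i|$, and let $j<k$. By the structure of $G$, we have $|\dot z_j-\sigma_j|\le LS_{j+1}$. Over each $j$-block, $\sigma_j$ cancels the initial value of $z_j$ exactly, so $|z_j|\le L\delta_jS_{j+1}$ at the ends of the blocks. Therefore
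\[
|\sigma_j|\le LS_{j+1},\qquad\sup|z_j|\le2L\delta_jS_{j+1},\qquad S_j\le4L\delta_jS_{j+1},
\]
where the last bound uses $\sum_{i\le j}\delta_i\le2\delta_j$. We also have $|z_k(t)-\kappa t\nu|\le LTS_k$. Thus $S_k\le\kappa T+5LTS_k$, which gives $S_k\le2\kappa T$. We conclude that
\begin{equation}\label{E:z}
S_j\le c\kappa\Delta_j\quad(j\le k),\qquad|\sigma_j|+|\dot z_j|\le c\kappa\Delta_{j+1}\quad(j<k),\qquad|z_k(T)|\ge\kappa T/2 .
\end{equation}

Now set $q^w=F(\xi)-F(\xi+z)$ and $q^e=h(\xi_0)-h(\xi_0+z_0)$. The curve $\xi'=\xi+z$ solves \eqref{E:normal} with the input $u$ and the data
\[
w'=w+\sigma+q^w,\qquad e'=e+q^e ,
\]
and it has the same output as $\xi$.

\smallskip
{\sc Step 4}: {\it Cost of the modification.}
By causality, $\xi(t)$ and $z(t)$ depend only on the $\omega_i$ with $t_i<t$. We realize the three added signals by a predictable shift.

The step function $\sigma_j$ is added through the $j$-blocks in (a). This costs at most $c\kappa^2$ for $j=k$. For $j<k$, by \eqref{E:z} and \eqref{E:scales}, it costs at most
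\[
c\,\frac T{\delta_j}\,\kappa^2\Delta_{j+1}^2=c\kappa^2 .
\]
The signal $q^w$ is $c$-Lipschitz and bounded by $cT$. By \eqref{E:cascade}, adding it through (b) costs at most $cT^2$. Finally, \eqref{E:z} gives $|q^e|\le c\kappa\Delta_1\delta_0$ and $|\dot q^e|\le c(|z_0|+|\dot z_0|)\le c\kappa\Delta_1$. By \eqref{E:cascade} and \eqref{E:scales}, adding $q^e$ through (c) costs at most
\[
c\,\frac{T\delta_0\,\kappa^2\Delta_1^2}{\eps^2}=c\kappa^2\,\frac{\delta_0^2}{\eps^2}\le c\kappa^2 .
\]

The total cost is at most $c(\kappa^2+T^2)$. Fix $\kappa$ so that this is at most $1/10$ for all small $T$. If $\omega'\in\mathcal C$, then $(w',e')$ are the data labeled by $\omega'$, and by uniqueness $\xi'$ is their closed-loop solution. The chart being Lipschitz, \eqref{E:z} shows that the two final states are at distance at least $\kappa T/c$. The first observation after Lemma~\ref{lem:shift} gives $\Err(\eps)\ge\kappa T/c$, which proves (ii).

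\smallskip
{\sc Step 5}: {\it Infinite depth.}
Under the hypothesis of (iii), choose $j$ and $x^*\in\Omega$ that maximize the rank of $H_j$ at $x^*$. Near $x^*$, the maps $H_j$ and $H_{j+1}$ have the same constant rank, which is less than $n$. Let $\xi_0$ be a maximal group of independent components of $H_j$, and complete it into a chart $(\xi_0,\xi_1)$. We obtain \eqref{E:normal} with $k=1$, and now $G_0$ depends only on $\xi_0$ and $u$.

In Step~3 we then have $z_0\equiv0$, hence $q^e\equiv0$. The cells (c) can be omitted, so that $e=0$, and $T$ can be a fixed small element of $\TT$. Step~4 gives $\Err(0)\ge\kappa T/c>0$.\qed

\subsection{Proof of Theorem~\ref{th:structured}}\label{SS:structured}

{\sc Step 1}: {\it Necessity.}
Let $\VV\neq\{0\}$ satisfy \eqref{E:subspace}. Choose a matrix $Q$ such that $(A_0+MQ)\VV\subset\VV$, and a unit vector $\nu\in\VV$. Draw $x(0)$ in a small cube inside $K$, using $n$ variables $\omega_i$ with $t_i=-1$. Let each component of $w$ be a cascade of scale $\tau$ and small amplitude on $[0,\tau)$, and let $e=0$.

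Given a deterministic strategy and its closed-loop solution $(x,u)$, solve
\[
\dot z=(A(u)+MQ)z,\qquad z(0)=\kappa\nu .
\]
Then $z$ stays in $\VV\subset\ker C$, and $|z(\tau)|\ge\kappa/c$. The curve $x+z$ has the same output as $x$, and corresponds to the data $x(0)+\kappa\nu$ and $w+Qz$. The signal $Qz$ depends only on the past, and $|Qz|+|Q\dot z|\le c\kappa$. By \eqref{E:cascade}, the modification is a predictable shift of cost at most $c\kappa^2$. Taking $\kappa$ small gives $\Err_M(0)>0$.

\smallskip
{\sc Step 2}: {\it Sufficiency.}
For given $x(0)$ and $w$, let $x_u$ be the solution with input $u:[0,\tau]\to U$. Uniformly in the data, $x_u$ is bounded and Lipschitz in time, and $\|x_u-x_{u'}\|_\infty\le c\|u-u'\|_{L^1}$.

Call a matrix $W$ \emph{recoverable} if, for every input $u$ and every $\eta>0$, there exist $\eps>0$ and a random input $\tilde u$ with finitely many outcomes, with values in $U$, such that:
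\begin{itemize}
\item $\|\tilde u-u\|_{L^1}\le\eta$;
\item from the draws and the output produced by $\tilde u$, one can estimate $Wx_u$ within $\eta$, uniformly on $[0,\tau]$, with probability at least $1-\eta$, whatever $x(0)$, $w$ and $|e|\le\eps$ are.
\end{itemize}
The matrix $C$ is recoverable: take $\tilde u=u$ and average $y$ over short intervals. Among the recoverable matrices whose rows include those of $C$, let $W$ have maximal rank.

Fix $u$ and a small $\eta$, and choose a finite grid of mesh at most $\eta$ in $(0,\tau]$. On the interval of length $T$ that precedes each grid point, replace $u$ by an independent copy of $\bar u+\mu v_T$. Here $v_T$ is given by \eqref{E:v} with $k=1$, and $\bar u,\mu$ are chosen so that the values lie in $U$. Call $u'$ the resulting random input.

For small $T$, we have $\|u'-u\|_{L^1}\le\eta$. Apply \eqref{E:conc} with $h(x)=Wx$, $e=0$ and $D\ge\|M\|$. For small $T$, with probability at least $1-\eta$, the integrals of $Wx_{u'}$ against the kernels \eqref{E:kernel} determine every $WA_\alpha x_{u'}$ within $\eta$ at all grid points. For each outcome of $u'$, now use the recoverability of $W$, with a tolerance $\eta''\le\eta$ so small that these integrals are computed within $\eta$. Take the least of the finitely many noise levels involved.

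Interpolating between grid points, we obtain $Wx_u$ and all the $WA_\alpha x_u$ within $c\eta$ on $[0,\tau]$. This holds with probability at least $1-2\eta$, and the input is within $2\eta$ of $u$ in $L^1$. Moreover, if $\ell$ is in the row space of $W$ and $\ell M=0$, then
\[
\int_t^{t+\sqrt\eta}\ell A_0x_u\dd s=\ell x_u(t+\sqrt\eta)-\ell x_u(t)-\int_t^{t+\sqrt\eta}\Big(\sum_{\alpha\in\Xi}u^\alpha\ell A_\alpha x_u+\ell b(u)\Big)\dd s .
\]
The same experiment therefore determines $\ell A_0x_u$ within $c\sqrt\eta$.

Since $\eta$ is arbitrary, $W$ remains recoverable when the rows of the $WA_\alpha$ and a basis of these rows $\ell A_0$ are appended to it. By maximality, they already belong to its row space. Taking annihilators, $\VV=\ker W$ satisfies \eqref{E:subspace}, so $\ker W=\{0\}$. We can thus estimate $x_u(\tau)$, and hence $x_{\tilde u}(\tau)$, within $c\eta$ with probability at least $1-\eta$. After projecting the estimate onto a ball that contains all solutions, we get $\Err_M(\eps)\le c\eta$ for small $\eps$.\qed

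\section{An example}

We end with a bilinear system whose robust regulation requires randomization. Consider
\[
\dot x_1=-x_1+(1+u+w(t))x_2,\qquad\dot x_2=x_2+u,\qquad y=x_1,
\]
with $|u|\le1$ and an unknown measurable coefficient $|w|\le2$. For $w=0$, the system is observable at the target.

Let $\lambda(x)$ be $-2x_2$ saturated at $\pm1/2$, and let $V=2x_1^2+32x_2^2$ and $R=1$. On $X_R$ we have $|x_2|\le1/4$, so the state feedback gives
\[
\dot V\le-4x_1^2+16|x_1x_2|-64x_2^2\le-V
\]
for every $w$. Assumption~\ref{ass:stab} therefore holds with $d=(w(t)x_2,0)$ and $\gamma_d=0$.

Now take any causal deterministic output feedback with $|u|\le1$ and a well-posed closed loop. It may be time-varying, hybrid or infinite-dimensional. Let $u^0$ be its response to $y\equiv0$, and let $w=-1-u^0$. For every initial state with $x_1(0)=0$, the closed loop has $y\equiv0$ and $u=u^0$. The difference between two such solutions grows like $\e^t$. All of them except at most one are thus unbounded, however close to the origin they start.

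On the other hand, $H_1(x)=(x_1,x_2)$, so the depth is one. By Theorem~\ref{th:main}(ii), for each $\eta\in(0,1)$ there is a randomized output feedback with $|u|\le1$ such that, for every $w$ and every initial state with $V(x(0))\le1$,
\[
\PP\Big(V(x(t))\le\e^{-t}\big(V(x(0))+\eta\big)\ \text{ for all }t\ge0\Big)\ge1-\eta .
\]

\end{document}
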